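# A Short Stability Proof for Data-Enabled Gradient-Flow Controllers with Smooth Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the exponential tracking bound of Cothren, Bianchin, and Dall'Anese. In their setting, the gradient flow of a learned cost steers a stable linear plant toward the minimizer of a smooth, strongly convex objective. We give a short proof that measures dissipation by the longer of two vectors, the true gradient and the applied direction. Plant lag and learning error are then absorbed in one step.

Read literally, the original statement is false, as two counterexamples show. We assume Lipschitz Jacobians for the basis functions, which the original proof uses without stating it. We then obtain the original gain range, error threshold, and decay rate in two cases: (a) the learning error is evaluated at the output used in the original proof; (b) it is evaluated at the optimal output, and the learned output cost satisfies a smoothness bound. Under the same hypotheses, the proof also gives a larger error threshold.

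**Keywords:** feedback optimization; learned costs; gradient flow; input-to-state stability.

## 1. Introduction

This paper concerns controllers that drive a linear time-invariant (LTI) system to the optimizer of a cost that is learned online. Cothren et al. (2022a), hereafter CBD, bound the tracking error of such a controller by an exponentially decaying term and two convolution terms. One convolution accounts for the learning error and the other for the variation of the disturbance. Our goal is a simpler proof of this bound.

The analysis involves two vectors. The true gradient $g$ controls the distance to the optimizer, whereas the applied direction $v$ excites the plant. Expressing one through the other creates further terms, which must be estimated separately. We work instead with $\Gamma:=\max\{\|g\|,\|v\|\}$. Since
$$g^\top v=\|g\|^2+g^\top(v-g)=\|v\|^2-v^\top(v-g),$$
the expansion that belongs to the longer vector gives
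$$g^\top v\ \ge\ \Gamma^2-\Gamma\,\|v-g\|. \tag{1}$$
The dissipated quantity $\Gamma$ therefore controls both the distance to the optimizer and the excitation of the plant. After (1), the decay estimate needs only $2\Gamma Y\le\Gamma^2+Y^2$, where $Y$ measures the lag of the plant.

**Related Works.** Our Lyapunov function is not new. The sum of the cost and a quadratic form in the lag comes from singular perturbation theory (Khalil, 2002, Ch. 11). It is used by Menta et al. (2018), Hauswirth et al. (2021), Bianchin et al. (2020), and CBD.

Each expansion behind (1) has also appeared on its own. Hauswirth et al. (2021, Lemma III.1) expand in $v$ and obtain asymptotic stability for known costs, without a rate. Bianchin et al. (2020, Theorem 3.1) expand in $g$ and obtain a rate, and CBD add a perturbation analysis for the learning error. We have not found the pointwise choice between the two expansions in this literature. Measuring a gradient error relative to the gradient is classical (Polyak, 1987), as is the square-root argument in our last step (Khalil, 2002, Sec. 9.3).

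Other analyses address different statements. Cothren et al. (2022b, Theorem 1) allow gradient errors, but their gain bound involves the strong convexity and smoothness constants of the composite cost. The same holds for the discrete-time bound of Carnevale et al. (2026, Proposition 1). The gain bound of CBD involves neither constant. Cothren et al. (2023) treat known costs by contraction theory. Bianchi and Dörfler (2024) use a different maximum, that of two Lyapunov functions, under a dominance condition that is not assumed here.

**Contributions.** *(C1)* We prove both theorems of CBD, with their gain range, threshold, and rate, assuming Lipschitz basis Jacobians and either case (a) or case (b) of Theorem 1. Inequality (1) replaces the term-by-term estimates of the original proof, its matrix test, its optimization of the Lyapunov weight, and its separate analysis of the state-dependent learning error. *(C2)* Under the same hypotheses, we raise the admissible learning error from at most $s\mu^2/\ell$ to $s\mu$. Here $\mu$ and $\ell$ are the strong convexity and smoothness constants, and $s\in(0,1)$ is the parameter in the gain bound. *(C3)* We show that neither the Jacobian assumption nor the smoothness bound in case (b) can be dropped.

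**Organization.** Section 2 describes the setting, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The constants and the proofs are in the Appendix.

*Notation.* Norms are Euclidean or induced, and $\underline\lambda,\bar\lambda$ denote the extreme eigenvalues of a symmetric matrix. A function, convex or not, is *$L$-smooth* if its gradient is $L$-Lipschitz.

## 2. Problem Formulation

The plant has state $x$, input $u$, output $y$, and an unknown disturbance $w_t$:
$$\dot x=Ax+Bu+Ew_t,\qquad y=Cx+Dw_t. \tag{2}$$

**Assumption 1.** $A$ is Hurwitz, and $P,Q\succ0$ satisfy $A^\top P+PA=-Q$.

**Assumption 2.** The map $t\mapsto w_t$ is locally absolutely continuous.

Let $G:=-CA^{-1}B$ and $H:=D-CA^{-1}E$. The input to be tracked is
$$u_t^*:=\arg\min_u f_{w_t}(u),\qquad f_w(u):=\phi(u)+\psi(Gu+Hw).$$

**Assumption 3.** The costs $\phi$ and $\psi$ are convex, and are $\ell_u$- and $\ell_y$-smooth, respectively. Every $f_w$ is $\mu$-strongly convex, with $\mu>0$.

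Hence $f_w$ is $\ell$-smooth, with $\ell:=\ell_u+\|G\|^2\ell_y\ge\mu$. We take $\ell_y>0$ and $G\neq0$, since the gain bound of CBD divides by $\ell_y\|G\|$.

**Assumption 4.** There are finite vectors $b,d$ of continuously differentiable basis functions such that $\phi=b^\top\alpha+e_\phi$ and $\psi=d^\top\rho+e_\psi$, where one of the following holds.

- ***(Case 1)*** The expansions are exact: $e_\phi=e_\psi=0$.
- ***(Case 2)*** The expansions are truncated, and $e_\phi,e_\psi$ are $\ell_u^e$- and $\ell_y^e$-smooth.

These four assumptions are made in CBD. The next one is not listed there.

**Assumption 5.** The Jacobians $\nabla b$ and $\nabla d$ are Lipschitz, with constants $\ell_u,\ell_y$ in Case 1 and $\ell_u^N,\ell_y^M$ in Case 2.

CBD define these four constants as smoothness constants of the costs or of their truncations. Their proof applies them to the Jacobians, for instance when it bounds $\|\nabla b(u)-\nabla b(u^*)\|$ by $\ell_u^N\|u-u^*\|$. Example 1 shows that the result fails without Assumption 5.

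## 3. Gradient-flow Controller with Learned Costs

A learning method supplies piecewise constant estimates $\hat\alpha_t,\hat\rho_t$. With $\hat\phi_t:=b^\top\hat\alpha_t$ and $\hat\psi_t:=d^\top\hat\rho_t$, the controller is
$$\dot u=-\eta\big(\nabla\hat\phi_t(u)+G^\top\nabla\hat\psi_t(y)\big). \tag{3}$$
On bounded time intervals the closed loop (2)–(3) is globally Lipschitz in the state. It thus has a unique, locally absolutely continuous solution for all $t\ge t_0$.

### 3.1 Main results

With $x_t^*:=-A^{-1}(Bu_t^*+Ew_t)$, define the tracking error and the lag of the plant by
$$z:=(u-u_t^*,\ x-x_t^*),\qquad \xi:=x+A^{-1}(Bu+Ew_t).$$
Two reference outputs must be distinguished:
$$y_t^*:=Gu_t^*+Hw_t,\qquad y_t^\circ:=y_t^*+C\xi(t).$$
CBD write $y^*$ for the first in their Section 2. In the "Change of Variables" part of their proof, they redefine $y^*$ as the second. We treat both readings.

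Fix $s\in(0,1)$, and let
$$\beta_1:=\ell_y\|G\|\|C\|,\quad \beta_2:=2\|PA^{-1}B\|,\quad \theta:=\frac{\beta_1}{\beta_1+\beta_2},\quad \lambda_0:=\frac{\underline\lambda(Q)}{\bar\lambda(P)}.$$
The constants of CBD are
$$c_0:=s\min\{2\mu\eta,\lambda_0\},\quad c_1:=\min\Big\{\frac{(1-\theta)\mu}{2},\,\theta\underline\lambda(P)\Big\},\quad c_3:=\eta\max\Big\{\frac{2\ell}{\mu},\frac{2\beta_2}{c_1}\Big\}.$$

**Theorem 1** ***(Tracking bound for exact expansions).*** *Let Assumptions 1–5 hold in Case 1, and let $t\ge t_0$. With suprema over $\tau\in[t_0,t]$, suppose that*
$$\epsilon:=\ell_u\sup\|\alpha-\hat\alpha_\tau\|+\ell_y\|G\|^2\sup\|\rho-\hat\rho_\tau\|<\frac{c_0}{c_3}, \tag{4}$$
$$0<\eta<\frac{(1-s)^2\,\underline\lambda(Q)}{(2-s)\,\beta_1\beta_2}. \tag{5}$$
*Choose the reference output $\bar y$ in either of two ways:*

- *(a) $\bar y=y^\circ$;*
- *(b) $\bar y=y^*$, provided that $\hat\psi_\tau$ is $(2-s)\ell_y$-smooth for all $\tau\in[t_0,t]$.*

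*Then*
$$\|z(t)\|\le\kappa_1e^{-\frac a2(t-t_0)}\|z(t_0)\|+\int_{t_0}^te^{-\frac a2(t-\tau)}\big(\kappa_2\Delta(\tau)+\kappa_3\|\dot w_\tau\|\big)\,d\tau, \tag{6}$$
*where $a:=c_0-\epsilon c_3$ and*
$$\Delta(\tau):=\|\nabla b(u_\tau^*)\|\,\|\alpha-\hat\alpha_\tau\|+\|\nabla d(\bar y_\tau)\|\,\|\rho-\hat\rho_\tau\|.$$
*The constants $\kappa_1,\kappa_2,\kappa_3>0$ do not depend on $t_0$, $t$, the initial state, the disturbance, or the estimates.*

Case (a) is the statement addressed by the proof in CBD. The proviso in case (b) holds whenever $\sup\|\rho-\hat\rho_\tau\|\le1-s$, because $\hat\psi_\tau$ is $\ell_y(1+\|\rho-\hat\rho_\tau\|)$-smooth. If $\psi$ is known, as in the simulations of CBD, the two cases coincide.

**Remark 1** ***(Input-to-state stability).*** In case (b), the integral in (6) is at most $2a^{-1}(\kappa_2\sup\Delta+\kappa_3\operatorname{ess\,sup}\|\dot w\|)$. This gives exponential input-to-state stability with respect to $\Delta$ and $\dot w$. In case (a), $\Delta$ depends on the lag, so (6) alone does not imply stability.

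The next result allows truncation.

**Theorem 2** ***(Tracking bound for truncated expansions).*** *Let Assumptions 1–5 hold in Case 2, let $\eta$ satisfy (5), and choose $\bar y$ according to (a) or (b). Suppose that*
$$\epsilon':=\ell_u^N\sup\|\alpha-\hat\alpha_\tau\|+\ell_y^M\|G\|^2\sup\|\rho-\hat\rho_\tau\|+\ell_u^e+\ell_y^e\|G\|^2<\frac{c_0}{c_3}.$$
*Then (6) holds with $a$ replaced by $c_0-\epsilon'c_3$ and $\Delta$ replaced by*
$$\begin{aligned}\Xi(\tau):={}&\|\nabla b(u_\tau^*)\|\,\|\alpha-\hat\alpha_\tau\|+\|G\|\,\|\nabla d(\bar y_\tau)\|\,\|\rho-\hat\rho_\tau\|\\&+\|\nabla e_\phi(u_\tau^*)\|+\|G\|\,\|\nabla e_\psi(\bar y_\tau)\|.\end{aligned}$$

### 3.2 A common generalization

Both theorems follow from one statement, which makes no reference to basis functions. Denote the gradient error by
$$e_\tau(u,y):=\nabla(\hat\phi_\tau-\phi)(u)+G^\top\nabla(\hat\psi_\tau-\psi)(y).$$

**Theorem 3** ***(Tracking bound for smooth learning errors).*** *Let Assumptions 1–3 hold. Let the learned costs in (3) be piecewise constant in time, and let $\hat\phi_\tau-\phi$ and $\hat\psi_\tau-\psi$ be $\epsilon_u$- and $\epsilon_y$-smooth for all $\tau\in[t_0,t]$. Take either*

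- *(a) $\bar y=y^\circ$ and $L=\ell_y$; or*
- *(b) $\bar y=y^*$ and any $L>0$ such that every $\hat\psi_\tau$ is $L$-smooth.*

*Suppose that*
$$\epsilon:=\epsilon_u+\|G\|^2\epsilon_y<s\mu,\qquad 0<\eta\le\frac{(1-s)^2\,\underline\lambda(Q)}{L\|G\|\|C\|\,\beta_2}. \tag{7}$$
*Then (6) holds with the constants of Appendix A, with $\Delta(\tau)$ replaced by $\|e_\tau(u_\tau^*,\bar y_\tau)\|$, and with $a$ replaced by*
$$\bar a:=\min\{2\eta(s\mu-\epsilon),\ s\lambda_0\}.$$

The threshold $s\mu$ improves on (4), since $c_0/c_3\le s\mu^2/\ell$. For $L=\ell_y$, the gain range exceeds (5) by the factor $2-s$. In case (b) one may always take $L=\ell_y+\epsilon_y$, so the proviso of Theorem 1(b) can be traded for a smaller gain.

## 4. Verification of the Hypotheses on Examples

In both examples $w_t\equiv0$, so that $u^*=0$ and $y^*=0$. The parameter $\gamma>0$ is small.

**Example 1** ***(Assumption 5 cannot be dropped).*** Let $A=-1$, $B=C=P=1$, $Q=2$, $\phi=u^2/2$, $\psi=d=y^2/2$, and $\hat\rho=\rho=1$. Then $\ell_u=\ell_y=1$ and $\mu=2$. Take $b=u^2/(2\gamma)$, $\alpha=\gamma$, and $\hat\alpha=-2\gamma$.

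Fix any $s$ and $\eta$ satisfying (5). Since $\epsilon=3\gamma$ and $c_0/c_3$ does not depend on $\gamma$, condition (4) holds for small $\gamma$. Moreover, $\Delta\equiv0$ under both readings, so (6) would force $z\to0$. However, the closed loop is
$$\dot u=\eta(2u-x),\qquad \dot x=u-x.$$
Its matrix has determinant $-\eta<0$, so it is unstable.

If instead $\hat\alpha=-\gamma$, then $\hat\phi-\phi$ is $\mu$-smooth and every point with $u=x$ is an equilibrium. Thus the limit $\mu$ of the threshold in (7), as $s\to1$, cannot be increased.

**Example 2** ***(The proviso in case (b) cannot be dropped).*** Let
$$A=\operatorname{diag}(-1,-2),\quad B=(1,2)^\top,\quad C=(1+\gamma,\,-1),\quad P=I,\quad Q=-2A,$$
so that $G=\gamma$. Take $\phi=b=u^2/2$, $\psi=d=y^2/(2\gamma)$, $\alpha=\hat\alpha=\rho=1$, and $\hat\rho=200$. Assumptions 1–5 hold with $\ell_u=\mu=1$ and $\ell_y=1/\gamma$.

Let $s=1/2$ and $\eta=1/20$. As $\gamma\to0$, the right side of (5) tends to $1/12$, the ratio $c_0/c_3$ tends to $1/(12\sqrt2)$, and $\epsilon=199\gamma\to0$. Hence (4) and (5) hold for small $\gamma$, and $\Delta\equiv0$ for $\bar y=y^*$.

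The controller is $\dot u=-u/20-10y$, and the closed loop has characteristic polynomial
$$(\lambda+\tfrac1{20})(\lambda+1)(\lambda+2)+10\big((\gamma-1)\lambda+2\gamma\big).$$
Its value at $\lambda=1$ is $30\gamma-3.7<0$. There is therefore a real eigenvalue larger than $1$, and (6) fails.

## 5. Conclusions

Measuring dissipation by the longer of the true gradient and the applied direction reduces the decay estimate of CBD to one scalar inequality. For bases with Lipschitz Jacobians, this proves their tracking bounds at the reference output used in their proof, and it enlarges the error threshold. At the optimal output, the gain must also account for the smoothness of the learned output cost.

## Appendix A. Constants for Theorems 1–3

Let $\beta:=L\|G\|\|C\|$, $\omega:=\beta/\beta_2$, and
$$\underline c:=\min\{\mu/2,\ \omega\underline\lambda(P)\},\qquad \bar c:=\max\{\ell/2,\ \omega\bar\lambda(P)\},$$
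$$k_1:=1+\|A^{-1}B\|,\qquad k_2:=\eta(\ell+\beta),\qquad k_3:=\ell_y\|G\|\|H\|+2\omega\|PA^{-1}E\|.$$
Theorem 3 holds with
$$\kappa_1=k_1^2\sqrt{\bar c/\underline c},\qquad \kappa_2=\frac{k_1k_2}{2\underline c},\qquad \kappa_3=\frac{k_1k_3}{2\underline c}.$$
For Theorems 1 and 2, take $L=\ell_y$ in case (a) and $L=(2-s)\ell_y$ in case (b). For Theorem 1, also multiply $\kappa_2$ by $\max\{1,\|G\|\}$. The theorems of CBD assert only that such constants exist, and our values differ from those in their appendix.

## Appendix B. Proofs of the Main Results

### B.1 Proof of Theorem 3

Time arguments are omitted, and derivatives are taken almost everywhere. Put
$$\tilde u:=u-u^*,\qquad \zeta:=(\tilde u,\xi),\qquad g:=\nabla f_w(u),\qquad V:=f_w(u)-f_w(u^*).$$
Since $f_w$ is $\mu$-strongly convex and $\ell$-smooth, we have the standard bounds
$$\mu\|\tilde u\|\le\|g\|\le\ell\|\tilde u\|,\qquad \tfrac\mu2\|\tilde u\|^2\le V\le\tfrac\ell2\|\tilde u\|^2,\qquad 2\mu V\le\|g\|^2. \tag{8}$$
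The first of these, applied at $u=u^*(w')$, gives
$$\mu\|u^*(w')-u^*(w)\|\le\ell_y\|G\|\|H\|\,\|w'-w\|.$$
Hence $u^*$ and $V$ are absolutely continuous on $[t_0,t]$.

*The applied direction.* Let $\delta:=e(u^*,\bar y)$, and define $v$ by $\dot u=-\eta(v+\delta)$. Since $y=y^*+G\tilde u+C\xi$, the point $\bar y+G\tilde u$ equals $y$ in case (a) and $y-C\xi$ in case (b). Also, $g=\nabla\phi(u)+G^\top\nabla\psi(y-C\xi)$. With $\chi:=\psi$ in case (a) and $\chi:=\hat\psi$ in case (b), it follows that
$$v-g=G^\top\big[\nabla\chi(y)-\nabla\chi(y-C\xi)\big]+\big[e(u,\bar y+G\tilde u)-e(u^*,\bar y)\big].$$
In both cases $\chi$ is $L$-smooth, so
$$\|v-g\|\le\beta\|\xi\|+\epsilon\|\tilde u\|. \tag{9}$$

*The Lyapunov function.* Let $\nu:=V+\omega\,\xi^\top P\xi$, so that $\underline c\|\zeta\|^2\le\nu\le\bar c\|\zeta\|^2$. We differentiate $\nu$ using $\dot\xi=A\xi+A^{-1}(B\dot u+E\dot w)$. No term in $\dot u^*$ appears, because $\nabla f_w(u^*)=0$. The result is
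$$\dot\nu=-\eta\,g^\top v-2\eta\omega\,\xi^\top PA^{-1}Bv-\omega\,\xi^\top Q\xi+R, \tag{10}$$
where $R$ collects the terms in $\delta$ and $\dot w$:
$$R:=-\eta\big(g^\top+2\omega\,\xi^\top PA^{-1}B\big)\delta+\Big(\big[\nabla\psi(y^*+G\tilde u)-\nabla\psi(y^*)\big]^\top H+2\omega\,\xi^\top PA^{-1}E\Big)\dot w.$$
By (8) and $2\omega\|PA^{-1}B\|=\beta$, we have $R\le r\|\zeta\|$ with $r:=k_2\|\delta\|+k_3\|\dot w\|$.

*The decay estimate.* Let
$$\Gamma:=\max\{\|g\|,\|v\|\},\qquad Y:=\sqrt{\omega\underline\lambda(Q)/\eta}\;\|\xi\|.$$
The gain condition in (7) gives $\beta\|\xi\|\le(1-s)Y$. Together with (8) and (9), this yields $\|v-g\|\le(1-s)Y+(\epsilon/\mu)\Gamma$. Inserting (1) into (10), we obtain
$$\begin{aligned}\frac{\dot\nu-R}{\eta}&\le-\Gamma^2+\Gamma\|v-g\|+\beta\|\xi\|\,\Gamma-Y^2\\&\le-\Big(1-\frac\epsilon\mu\Big)\Gamma^2+2(1-s)\,\Gamma Y-Y^2\\&\le-\Big(s-\frac\epsilon\mu\Big)\Gamma^2-sY^2,\end{aligned}$$
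where the last line uses $2\Gamma Y\le\Gamma^2+Y^2$. Now $\epsilon<s\mu$, $\Gamma^2\ge2\mu V$, and $\eta Y^2\ge\lambda_0\,\omega\,\xi^\top P\xi$. Therefore
$$\dot\nu\le-\bar a\,\nu+r\sqrt{\nu/\underline c}. \tag{11}$$

*Integration.* For every $h>0$, inequality (11) gives
$$\frac{d}{d\tau}\sqrt{e^{\bar a\tau}\nu+h}\ \le\ \frac{e^{\bar a\tau/2}\,r}{2\sqrt{\underline c}}.$$
Integrating over $[t_0,t]$ and letting $h\to0$, we get
$$\|\zeta(t)\|\le\sqrt{\bar c/\underline c}\;e^{-\frac{\bar a}2(t-t_0)}\|\zeta(t_0)\|+\frac1{2\underline c}\int_{t_0}^te^{-\frac{\bar a}2(t-\tau)}\,r(\tau)\,d\tau.$$
Finally, $x-x^*=\xi-A^{-1}B\tilde u$, so $\|z\|\le k_1\|\zeta\|$ and $\|\zeta\|\le k_1\|z\|$. This proves the claim. ∎

### B.2 Proof of Theorems 1 and 2

We have $\nabla(\hat\phi_\tau-\phi)=\nabla b^\top(\hat\alpha_\tau-\alpha)-\nabla e_\phi$, and likewise for $\psi$. By Assumptions 4 and 5, the constant $\epsilon$ in (7) may thus be taken as in (4) in Case 1, and as $\epsilon'$ in Case 2. The same identity bounds $\|e_\tau(u_\tau^*,\bar y_\tau)\|$ by $\max\{1,\|G\|\}\Delta(\tau)$ in Case 1, and by $\Xi(\tau)$ in Case 2.

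With $L$ as in Appendix A, we have $L\le(2-s)\ell_y$, so (5) implies the gain condition in (7). Since $c_3\ge2\eta\ell/\mu\ge2\eta$,
$$\epsilon<\frac{c_0}{c_3}\le s\mu\qquad\text{and}\qquad \bar a\ \ge\ c_0-2\eta\epsilon\ \ge\ c_0-\epsilon c_3.$$
Theorem 3 therefore applies, and its rate is at least the one claimed. ∎
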